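# Optimality of bosonic overlap measurements from coin tossing

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li *et al.* showed that balanced beamsplitters and a photon-number parity readout estimate the overlap of two arbitrary bosonic states with optimal sample complexity. We give an elementary, self-contained proof with the same constants. It rests on a reduction in both directions: the parity readout is a coin whose bias is the overlap, and any overlap algorithm can estimate the bias of a coin. Composing the two shows, without any statistical inequality, that classical processing of the parity record matches every collective measurement to within a factor of two in the error. The explicit upper and lower bounds then take one derivative and one triangle inequality.

## I. Introduction

Comparing two objects is often easier than describing either of them. For quantum states the basic comparison is the overlap $\mathrm{Tr}[\rho\sigma]$, which serves as a kernel in quantum machine learning. The swap test estimates it at a cost that does not depend on the dimension [1, 2].

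Li *et al.* [3] proved that a linear-optical measurement performs this task optimally for all multimode states of light. Their main result has two halves, Theorems 1 and 2 of that paper: $O(\epsilon^{-2}\log(2/\delta))$ copies suffice for error $\epsilon$ and failure probability $\delta$, and every algorithm needs $\Omega(\epsilon^{-2}(1-2\delta)^2)$. They derive the measurement from characteristic and Wigner functions.

A shorter route is already available. Parity after a beamsplitter measures the swap operator, as shown for atoms in lattices [4, 5], single photons [6] and continuous-variable states [7]. Novo *et al.* [8] combine this fact with Hoeffding's inequality [9] to obtain the upper bound. The lower bound is due to Anshu, Landau and Liu [10], and Ref. [3] proves it using Helstrom's theorem [11] and the relation between trace distance and fidelity. Together these form the simplest earlier proof known to us.

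Here we keep the optical identity and remove the other ingredients. The key observation is that *the parity record can be handed to a competing algorithm as its input*. Optimality then follows from linearity of quantum mechanics, and the remaining calculations concern only $N$ tosses of a coin.

## II. Overlap measurement scheme

Let $\rho$ and $\sigma$ be arbitrary density operators on two $M$-mode registers $A$ and $B$, with annihilation operators $a_j$ and $b_j$. We assume neither purity nor an energy bound, and write $f=\mathrm{Tr}[\rho\sigma]$. A layer $U$ of balanced beamsplitters fixes the vacuum and acts as

$$
Ua_j^\dagger U^\dagger=\frac{a_j^\dagger+b_j^\dagger}{\sqrt2},\qquad
Ub_j^\dagger U^\dagger=\frac{a_j^\dagger-b_j^\dagger}{\sqrt2}.
$$

Counting photons in output register $B$ measures the parity $\Pi=(-1)^{\sum_j b_j^\dagger b_j}$, whose mean is

$$
\mathrm{Tr}\big[\Pi\,U(\rho\otimes\sigma)U^\dagger\big]=f. \tag{1}
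$$

A sign-valued random variable is determined by its mean. The record $x\in\{\pm1\}^N$ of $N$ independent runs therefore has law $P_f$, where

$$
P_t(x)=\prod_{k=1}^N\frac{1+tx_k}{2},\qquad -1\le t\le1, \tag{2}
$$

describes $N$ tosses of a coin of bias $t$. The estimator is the average $\bar x=N^{-1}\sum_kx_k$.

**Theorem 1.** *For all $\rho,\sigma$ and $\epsilon>0$, the estimator $\bar x$ is unbiased and*

$$
\Pr\big(|\bar x-f|\ge\epsilon\big)\le2e^{-N\epsilon^2/2}.
$$

*Hence any $N\ge2\epsilon^{-2}\log(2/\delta)$ gives error below $\epsilon$ with probability at least $1-\delta$.*

Equation (1) and Theorem 1 are proved in Methods A and B.

## III. Sample complexity optimality

We compare the scheme with an arbitrary algorithm acting on $(\rho\otimes\sigma)^{\otimes N}$, allowing ancillas, adaptivity and global measurements. Call the algorithm *$(\epsilon,\delta)$-accurate* if, for every pair $\rho,\sigma$, its error exceeds $\epsilon$ with probability at most $\delta$.

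**Theorem 2.** *Let $\epsilon,\delta\in(0,\tfrac12)$, and suppose that some $N$-copy algorithm is $(\epsilon,\delta)$-accurate. Then:*

*(a) The parity measurement on $N$ pairs, followed by a suitable randomised classical rule, is $(2\epsilon,\delta)$-accurate.*

*(b) We have $(1-2\delta)^2+(1-4\epsilon^2)^N\le1$. In particular,*

$$
N\ge\frac{(1-2\delta)^2}{4\epsilon^2}.
$$

*Both conclusions hold even if the algorithm is accurate only on pure states.*

Part (b) is the lower bound of Ref. [3], with the same constant. With Theorem 1 it gives $N=\Theta(\epsilon^{-2})$ at any fixed $\delta<\tfrac12$. It also gives $N\ge\epsilon^{-2}\log(1/\delta)/16$ for $\epsilon\le\tfrac14$ and $\delta\le\tfrac18$, so the dependence on $\delta$ in Theorem 1 is optimal too. The proof is in Methods C and D, and Table I compares it with earlier ones.

**Table I.** Ingredients of the three proofs.

| Step | Li *et al.* [3] | Shortest earlier route | This work |
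|---|---|---|---|
| Mean parity | Phase-space integrals | Swap identity | Swap identity |
| Upper bound | Hoeffding's inequality | Hoeffding's inequality | One derivative of Eq. (2) |
| Optimality of the measurement | Compare the two bounds | Compare the two bounds | Direct simulation |
| Explicit lower bound | Helstrom's theorem, trace distance and fidelity | The same | Triangle inequality in $\mathbb C$ |

## IV. Discussion

The proof explains why the measurement is optimal. Overlap estimation contains coin estimation as a special case, and the beamsplitters reduce every instance to that case. The factor of two arises because the parity coin has success probability $(1+f)/2$ rather than $f$. Some loss is to be expected, since collective measurements do outperform the swap test [12].

The simplification lies mainly in the optimality half. Methods A is the known argument [5, 7, 8] written in the Fock basis, and we do not claim to improve on it. For Theorem 1 alone, the only gain is that a short direct calculation replaces Hoeffding's inequality.

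The statistical ideas also have precedents. Comparison with a tilted coin underlies Chernoff's bound [13] and its encoding proof by Morin and Mulzer [14]. The inequality in Methods C is a form of Le Cam's relation between total variation and Hellinger affinity [15]. Comparing experiments by simulation goes back to Blackwell [16]. Encoding a coin in a diagonal state is folklore, and mixed hard instances were used for purity estimation in Ref. [17]. Our contribution is the two-way reduction behind Theorem 2(a), which we have not found in the literature, and the elementary proof organised around it.

Reference [3] also gives a secondary upper bound for distributed measurements on self-reflective states. We do not treat it here, and protocols without that symmetry assumption have since appeared [18, 19].

## V. Methods

### A. Joint overlap estimation scheme

*Proof of Eq. (1).* For occupation vectors $m,n\in\mathbb N_0^M$,

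$$
U|m,n\rangle=\prod_{j=1}^M\frac{(a_j^\dagger+b_j^\dagger)^{m_j}(a_j^\dagger-b_j^\dagger)^{n_j}}{\sqrt{2^{m_j+n_j}\,m_j!\,n_j!}}\;|0\rangle .
$$

Applying $\Pi$ replaces each $b_j^\dagger$ by $-b_j^\dagger$, which exchanges $m$ and $n$. Thus $U^\dagger\Pi U|m,n\rangle=|n,m\rangle$, and

$$
\mathrm{Tr}\big[(\rho\otimes\sigma)U^\dagger\Pi U\big]=\sum_{m,n}\langle m|\rho|n\rangle\langle n|\sigma|m\rangle=f .
$$

The sum converges absolutely because it is the trace of a trace-class operator. ∎

### B. Sample complexity

*Proof of Theorem 1.* Unbiasedness is Eq. (1). Since $x_k^2=1$, for $|t|<1$ we have

$$
\frac{d}{dt}\log P_t(x)=\sum_{k=1}^N\frac{x_k}{1+tx_k}=\frac{N(\bar x-t)}{1-t^2}.
$$

Fix a record with $\bar x\ge f+\epsilon$, which forces $f+\epsilon\le1$. For $f<t<f+\epsilon$ the derivative is at least $N(f+\epsilon-t)$. Integrating, and using continuity of $P_t(x)$ at the endpoints, gives

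$$
P_f(x)\le e^{-N\epsilon^2/2}P_{f+\epsilon}(x).
$$

Summing over all such records yields $\Pr(\bar x\ge f+\epsilon)\le e^{-N\epsilon^2/2}$. The same argument applied to $-x$, which has law $P_{-f}$, bounds the other tail. ∎

### C. Sample complexity optimality

*Proof of Theorem 2(a).* Fix orthonormal states $|e_+\rangle,|e_-\rangle$, such as the vacuum and a single photon. Given $x\in\{\pm1\}^N$, run the algorithm with $|e_x\rangle=\bigotimes_k|e_{x_k}\rangle$ in the $A$ registers and $|e_+\rangle$ in every $B$ register. Call its output $Y(x)$, and set $G(x)=2Y(x)-1$. The law of $G(x)$ depends only on $x$, so $G$ is a randomised classical rule.

If $x$ is drawn from $P_t$, the $A$ registers are in the state

$$
\sum_xP_t(x)|e_x\rangle\langle e_x|=\Big(\tfrac{1+t}2|e_+\rangle\langle e_+|+\tfrac{1-t}2|e_-\rangle\langle e_-|\Big)^{\otimes N}.
$$

The algorithm therefore receives $N$ copies of a pair with overlap $(1+t)/2$. Its accuracy implies

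$$
\Pr_{x\sim P_t}\big(|G(x)-t|>2\epsilon\big)\le\delta\qquad\text{for all }t\in[-1,1]. \tag{3}
$$

The parity record has law $P_f$, so applying $G$ to it proves (a). ∎

*Proof of Theorem 2(b).* Take $t\in(2\epsilon,1)$ and write $P_\pm=P_{\pm t}$. Let $s(x)\in[-1,1]$ be the expectation of $\operatorname{sign}G(x)$. By Eqs. (3) and (2), respectively,

$$
\pm\sum_xs(x)P_\pm(x)\ge1-2\delta,\qquad \sqrt{P_+(x)P_-(x)}=2^{-N}(1-t^2)^{N/2}.
$$

The complex numbers

$$
z(x)=s(x)\,\frac{P_+(x)-P_-(x)}2+i\sqrt{P_+(x)P_-(x)}
$$

satisfy $|z|\le(P_++P_-)/2$, so $\big|\sum_xz(x)\big|\le1$. The real part of this sum is at least $1-2\delta>0$, and its imaginary part is $(1-t^2)^{N/2}$. Hence $(1-2\delta)^2+(1-t^2)^N\le1$. Letting $t\downarrow2\epsilon$ gives

$$
(1-2\delta)^2\le1-(1-4\epsilon^2)^N\le4N\epsilon^2. \qquad ∎
$$

For the logarithmic bound quoted in Section III, rewrite the first inequality as $(1-4\epsilon^2)^N\le4\delta(1-\delta)$. If $\epsilon\le\tfrac14$, then $1-4\epsilon^2\ge e^{-16\epsilon^2/3}$. If $\delta\le\tfrac18$, then $4\delta(1-\delta)\le\delta^{1/3}$. Together these give $16N\epsilon^2\ge\log(1/\delta)$.

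### D. Pure inputs

This subsection is needed only for the last sentence of Theorem 2. Suppose the algorithm is accurate only on pure states. Let $|D_x\rangle$ be the normalised uniform superposition of the vectors $|e_y\rangle$, where $y$ runs over the rearrangements of $x$. For every phase $\varphi$, the state

$$
|\psi_\varphi\rangle=\sqrt{\tfrac{1+t}2}\,|e_+\rangle+e^{i\varphi}\sqrt{\tfrac{1-t}2}\,|e_-\rangle
$$

has overlap $(1+t)/2$ with $|e_+\rangle$. Averaging over $\varphi$ removes the cross terms between strings with different numbers of minus signs, so

$$
\int_0^{2\pi}\frac{d\varphi}{2\pi}\,\big(|\psi_\varphi\rangle\langle\psi_\varphi|\big)^{\otimes N}=\sum_xP_t(x)\,|D_x\rangle\langle D_x|.
$$

Define $G$ using $|D_x\rangle$ in place of $|e_x\rangle$. Its failure probability is an average of the algorithm's failure probabilities on pure pairs, so Eq. (3) still holds. Parts (a) and (b) follow from Eq. (3) as before. ∎
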